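\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}_0}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
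\DeclareMathOperator{\homog}{homog}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{A characterization of polarity via homogeneous $\delta$-approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dörfler and Löhne showed that polarity preserves homogeneous $\delta$-approximations of convex sets containing the origin. We ask which other transformations do so. Fix $n\geq2$ and a single tolerance $0<\delta\leq1/\sqrt2$. We prove that a bijection of the closed convex subsets of $\R^n$ containing the origin that preserves homogeneous $\delta$-approximations in both directions is an orthogonal map, possibly composed with polarity. Neither continuity nor monotonicity is assumed, and the bound $1/\sqrt2$ is sharp. Without the condition on the origin, rigidity fails for every $\delta$, because two different convex bodies can have exactly the same approximations. For closed convex cones that are not subspaces, it holds for every $\delta\in(0,1)$ in dimension at least three. This is a converse to the theorem of Walkup and Wets that polarity is an isometry of the truncated Hausdorff distance.
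\end{abstract}

\section{Introduction}

Polarity turns inner descriptions of convex sets into outer descriptions, so it matters for approximation how it affects distances. In 1967 Walkup and Wets \cite{WW67} proved that it preserves the truncated Hausdorff distance between closed convex cones. A version for spherical Wulff shapes is due to Han and Nishimura \cite{HN15}. Dörfler and Löhne \cite{DL23} call a polyhedron a homogeneous $\delta$-approximation of a convex set if the two homogenizations have truncated Hausdorff distance at most $\delta$. They deduce from \cite{WW67} that, for sets containing the origin, the polar of such an approximation approximates the polar set with the same tolerance. The same is obviously true for orthogonal maps. We ask whether there are any further transformations with this property.

Polarity has been characterized through its effect on inclusion and on the lattice operations, see \cite{BS08} for convex bodies, \cite{Sch08} for cones and \cite{Slo11} for closed convex sets containing the origin. On the metric side, the isometries of the Hausdorff distance between convex bodies were determined by Schneider \cite{Sch75} and by Gruber and Lettl \cite{GL80}, see also \cite{GT82} for spheres and tori and \cite{CHLZ26} for Banach spaces. No duality occurs in these results. Closest to our question are two classifications in which a duality does occur. Artstein-Avidan, Chor and Florentin \cite{ACF25} treat intersections of unit balls under the Hausdorff distance. Gehér and Šemrl \cite{GS16} treat subspaces of a fixed dimension under the gap metric, which is the truncated Hausdorff distance between subspaces. We are not aware of a classification for cones other than subspaces, or for homogenizations.

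All of these metric results assume that every distance is preserved. We assume only that the relation of being within $\delta$ is preserved, for one value of $\delta$. Hypotheses of this kind go back to Beckman and Quarles \cite{BQ53} for points of Euclidean space, see \cite{Geh20} for points of spheres. For convex sets the answer turns out to depend on $\delta$.

Section \ref{sec2} fixes the notation and collects elementary facts about cones. In Section \ref{sec3} we show that orthogonal maps and polarity generate all approximation preserving bijections of the sets containing the origin if and only if $\delta\leq1/\sqrt2$ (Theorem \ref{main}). We also construct, for every $\delta$, an ellipsoid from which a cap can be cut off without changing its homogeneous $\delta$-approximations (Theorem \ref{twins}). Section \ref{sec4} proves the characterization for cones and every $\delta\in(0,1)$ (Theorem \ref{cones}). In both settings we first recognize some small sets from the approximation relation, and then pass from small sets to larger ones.

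\section{Preliminaries}\label{sec2}

Throughout, $n\geq2$, $m\geq3$, $\delta\in(0,1)$ and $\theta=\arcsin\delta$. We write $B$ for the Euclidean unit ball, $\Sp$ for the unit sphere of $\R^m$ and $\angle(x,z)$ for the angle between two vectors. The distance from $x$ to a closed convex set $C$ is $d(x,C)$, and the nearest point is $\pi_C(x)$. The \emph{polar} of $C$ is $C^\circ=\{u\mid x\T u\leq1\text{ for all }x\in C\}$. By a \emph{cone} we mean a closed convex cone. It is \emph{pointed} if it contains no line, and its polar is written $K^*$.

The \emph{truncated Hausdorff distance} $d_{\mathsf{tH}}(K,L)$ between cones is the Hausdorff distance between $K\cap B$ and $L\cap B$. We use its angular form $\rho=\arcsin d_{\mathsf{tH}}$. For nonzero cones $K,L\subseteq\R^m$ and $x\in\Sp$ put
\[
f_K(x)=\arcsin d(x,K)=\min\Bigl\{\frac\pi2,\min_{z\in K\cap\Sp}\angle(x,z)\Bigr\},\qquad
\ex(K,L)=\max_{x\in K\cap\Sp}f_L(x).
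\]
Then $\rho(K,L)=\max\{\ex(K,L),\ex(L,K)\}$, the function $f_K$ is $1$-Lipschitz with respect to the angle, and $f_L\leq f_K+\ex(K,L)$. The cones form a compact metric space under $\rho$, and $\pi_K(x)$ is jointly continuous in $K$ and $x$, see \cite[Chapter 4]{RW98}. Moreau's orthogonal decomposition $x=\pi_K(x)+\pi_{K^*}(x)$ gives
\begin{equation}\label{dual}
f_K+f_{K^*}=\frac\pi2,\qquad \ex(K,L)=\ex(L^*,K^*).
\end{equation}
Indeed, the sine of either side of the second equation is the maximum of $x\T u$ over $x\in K\cap B$ and $u\in L^*\cap B$. In particular $\rho(K^*,L^*)=\rho(K,L)$, which is the theorem of \cite{WW67}. We also use that
\begin{equation}\label{add}
K+\cone\{z_k\}\to K\quad\text{if } z_k\to z\in K\text{ and }-z\notin K,
\end{equation}
the sums being closed for large $k$. This holds because $\|x+\lambda z_k\|\geq\lambda\,d(-z_k,K)$ for $x\in K$ and $\lambda\geq0$.

The \emph{homogenization} of a nonempty closed convex set $C\subseteq\R^n$ is $\homog C=\cl\cone(C\times\{1\})$. Following \cite{DL23}, a polyhedron $P$ is a \emph{homogeneous $\delta$-approximation} of $C$ if $d_{\mathsf{tH}}(\homog P,\homog C)\leq\delta$.

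\begin{definition}
Two cones are \emph{neighbours}, written $K\sim L$, if $\rho(K,L)\leq\theta$. A bijection $\Phi$ between two families of cones is \emph{$\delta$-preserving} if $K\sim L\Leftrightarrow\Phi K\sim\Phi L$.
\end{definition}

\begin{definition}
A \emph{flag} of a cone $K$ is a pair $(y,v)$ of orthogonal unit vectors with $y\in K$ and $v\in K^*$. Given a flag, we write $y(t)=y\cos t+v\sin t$. We denote by $R_t$ the rotation that maps $y(s)$ to $y(s+t)$ for all $s$ and fixes $\{y,v\}^\perp$ pointwise.
\end{definition}

For every flag of $K$ one has
\[
f_K(y(t))=t\qquad(0\leq t\leq\pi/2).
\]
Conversely, if $t=f_K(x)\in(0,\pi/2)$, then $x=y(t)$ for a unique flag, the \emph{flag through $x$}. It depends continuously on $K$ and $x$. In dimension at least two the sphere is connected, so every cone other than $\{0\}$ and the whole space has a flag.

\begin{proposition}\label{rot}
Let $(y,v)$ be a flag of $K$ and $0<t<\pi/2$.
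\begin{enumerate}[label=(\roman*)]
\item $\rho(R_{\pm t}L,L)\leq t$ for every cone $L$.
\item If $-y\notin K$, then $K$ meets the circle $\{y(s)\mid s\in\R\}$ in an arc $\{y(s)\mid-\alpha\leq s\leq0\}$ with $0\leq\alpha<\pi$. For $z\in K\cap\Sp$ one has $f_K(R_tz)<t$ unless $z=y$, and $f_K(R_{-t}z)<t$ unless $z=y(-\alpha)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\angle(z,R_{\pm t}z)\leq t$, with equality only for $z$ on the circle. This proves (i). If $y(s)\in K$, then $\sin s=v\T y(s)\leq0$, and convexity gives the arc. A point of the arc other than $y$ can be moved within the arc towards its image under $R_t$. The same applies to $y(-\alpha)$ and $R_{-t}$.
\end{proof}

Let $\cC$ be the family of cones in $\R^m$ that are not linear subspaces. The next statement shows that $\cC$ is compact and contains all neighbours of its members.

\begin{proposition}\label{subspace}
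If $V$ is a subspace and $\rho(V,L)<\pi/2$, then $L$ is a subspace.
\end{proposition}
\begin{proof}
We have $L\cap V^\perp=\{0\}$ and $V\cap L^*=\{0\}$. The second equation says that $\pi_V(L)$ has trivial polar within $V$, so $\pi_V(L)=V$. Given $x\in L$, choose $x'\in L$ with $\pi_V(x')=-\pi_V(x)$. Then $x+x'\in L\cap V^\perp$, whence $-x\in L$.
\end{proof}

\section{Transformations of convex sets}\label{sec3}

In this section $m=n+1$, $e=e_{n+1}$, $E=\cone\{e\}$ and $H=\{z\mid z\T e\geq0\}$. Let $\cK$ be the family of closed convex subsets of $\R^n$ containing the origin. Homogenization identifies $\cK$ with the family $\cH$ of cones $K$ satisfying $E\subseteq K\subseteq H$, and it identifies polyhedra with polyhedral cones. Polarity on $\cK$ corresponds to $K\mapsto K^*$ followed by the reflection in $e^\perp$ \cite[Proposition 3.8]{DL23}. It is an isometry of $\cH$ that exchanges $E$ and $H$.

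For $K\in\cH$ and $0\leq s\leq\pi/2$ define the \emph{radius} and the \emph{truncation}
\[
r(K)=\rho(K,E)=\max_{z\in K\cap\Sp}\angle(z,e),\qquad K_s=\{z\in K\mid z\T e\geq\|z\|\cos s\}.
\]
Moving towards $e$ shows that $f_{K_s}(z)\leq\max\{0,\angle(z,e)-s\}$ for $z\in K\cap\Sp$. The unit vectors $z\in K$ with $z\T e>0$ are dense in $K\cap\Sp$. Hence $K$ is a limit of polyhedral cones $P\in\cH$ with $P\subseteq K$ and $r(P)<\pi/2$.

Rotations do not preserve $\cH$. We correct this with the cone
\[
\widehat L=\cl\bigl((L+E)\cap H\bigr)=\cl\{\pi_H(z)+\lambda e\mid z\in L,\ \lambda\geq0\}\in\cH.
\]
It contains $L\cap H$, and its polar contains $L^*\cap(-H)$.

\begin{proposition}\label{hat}
For $K\in\cH$ and every nonzero cone $L$, one has $\ex(K,\widehat L)\leq\ex(K,L)$ and $\ex(\widehat L,K)\leq\ex(L,K)$.
\end{proposition}
\begin{proof}
The first inequality holds because $\pi_H$ is nonexpansive and fixes $K$. For the second, let $\sigma=\sin\ex(L,K)$, $z\in L$ and $p=\pi_H(z)$. Since $\|z-x\|^2\geq\|z-p\|^2+\|p-x\|^2$ for $x\in H$,
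\[
d(p,K)^2\leq\sigma^2\bigl(\|p\|^2+\|z-p\|^2\bigr)-\|z-p\|^2\leq\sigma^2\|p\|^2.
\]
Adding $\lambda e$ to $p$ neither increases its distance to $K$ nor decreases its norm.
\end{proof}

The threshold $\delta=1/\sqrt2$, that is $\theta=\pi/4$, arises as follows. Below it, a cone in $\cH$ can be moved by almost $\theta$ at each of its flags, either outwards or inwards.

\begin{proposition}\label{sep}
Let $\theta\leq\pi/4$ and let $K,K'\in\cH$ be different. Then there is $L\in\cH$ whose distance is less than $\theta$ from one of them and greater than $\theta$ from the other.
\end{proposition}
\begin{proof}
We may assume $K'\not\subseteq K$. Choose a unit vector $z\in K'\setminus K$ and put $t=f_K(z)$. If $t>\theta$, take $L=K$. Otherwise let $(y,v)$ be the flag of $K$ through $z$, and let $\tau<\theta$ be slightly larger than $\theta-t$.

If $y(\theta)\T e>0$, then $y(t+\tau)\in H$. The cone $L=\widehat{R_\tau K'}$ contains this point, so $\rho(L,K)\geq t+\tau>\theta$. Proposition \ref{hat} gives $\rho(L,K')\leq\tau$.

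Suppose $y(\theta)\T e\leq0$. Since $y\T e\geq0\geq v\T e$, the function $y(s)\T e$ is nonincreasing on $[0,\pi/2]$. As $\pi/2-\tau\geq\theta$, the vector $u=y(\pi/2-\tau)=R_{-\tau}v$ lies in $-H$. It therefore lies in the polar of $L=\widehat{R_{-\tau}K}$. Thus $d(z,L)\geq z\T u=\sin(t+\tau)>\sin\theta$, while $\rho(L,K)\leq\tau$.
\end{proof}

Next we recognize the sets $\{0\}$ and $\R^n$ from the neighbour relation.

\begin{proposition}\label{ends}
Any two neighbours of $E$ in $\cH$ are neighbours of each other, and the same holds for $H$. Every other $K\in\cH$ has two polyhedral neighbours in $\cH$ that are not neighbours of each other.
\end{proposition}
\begin{proof}
For $L,L'\in\cH$ one has $\ex(L,L')\leq r(L)$. This proves the claim for $E$, and polarity gives it for $H$. Now let $K=\homog C$ with $C\neq\{0\},\R^n$. By density it suffices to find $L_1,L_2\in\cH$ with $\rho(L_i,K)<\theta<\rho(L_1,L_2)$.

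Suppose $C$ is not a cone, so that $x\in C$ and $\lambda x\notin C$ for some $x$ and some $\lambda>1$. Put $x'=\pi_C(\lambda x)$ and $w=\lambda x-x'$. From $\lambda w\T x>w\T x'\geq w\T x$ we get $w\T x'>0$. Normalizing $(x',1)$ and $(w,-w\T x')$ gives a flag of $K$ with $y\T e>0>v\T e$. Let $\varphi\in(0,\pi/2)$ satisfy $y(\varphi)\T e=0$. There are $\sigma,\tau\in(0,\theta)$ with $\sigma\leq\varphi$, $\tau\leq\pi/2-\varphi$ and $\sigma+\tau>\theta$. Take $L_1=\widehat{R_\sigma K}$ and $L_2=\widehat{R_{-\tau}K}$. Then $y(\sigma)\in L_1$ and $y(\pi/2-\tau)\in L_2^*$, so $\rho(L_1,L_2)\geq\sigma+\tau$.

Suppose $C$ is a cone. A flag $(y,v)$ of $C$, placed in $e^\perp$, is a flag of $K$. For $\tau<\theta$ take $L_1=R_\tau K$ and $L_2=K_{\pi/2-\tau}$. Both lie in $\cH$ and within $\tau$ of $K$. As $\tau\to\theta$, the number $f_{L_2}(y(\tau))$ tends to $f_{K_{\pi/2-\theta}}(y(\theta))$. This exceeds $\theta$, because the point $y\cos\theta$ of $K$ nearest to $y(\theta)$ is not in the truncation.
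\end{proof}

The following two propositions provide neighbours of smaller radius. We call $x$ the \emph{tip} of $K\in\cH$ if $r(K)<\pi/2$ and $x$ is the only unit vector of $K$ with $\angle(x,e)=r(K)$.

\begin{proposition}\label{tip}
Let $P\in\cH$ be polyhedral with tip $x$ and $s=r(P)>\theta$. Let $x_1$ be the point at angle $\theta$ from $x$ on the arc from $x$ to $e$. Then $P$ has a polyhedral neighbour in $\cH$ with tip $x_1$.
\end{proposition}
\begin{proof}
Write $x_1=x\cos\theta+w_0\sin\theta$ with $w_0\perp x$. Since $P$ is polyhedral, $P\cap\Sp$ consists near $x$ of arcs $x\cos t+w\sin t$, $0\leq t\leq t_0$, where $w$ ranges over a compact set of unit vectors orthogonal to $x$. These arcs stay within the angle $s<\pi/2$ of $e$. This forces $w\T e>0$, and hence $w\T w_0>0$. By compactness,
\[
(x\cos t+w\sin t)\T x_1=\cos t\cos\theta+w\T w_0\sin t\sin\theta\geq\cos\theta
\]
for all such $w$ and all small $t$. So the points of $P\cap\Sp$ in an open neighbourhood of $x$ are within $\theta$ of $x_1$.

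The remaining points satisfy $\angle(z,e)\leq s-2\gamma$ for some $0<\gamma<\min\{\theta,s-\theta\}$, so they are within $\theta-\gamma$ of $P_{s-\theta-\gamma}$. The cone generated by $x_1$ and a close polyhedral inner approximation of this truncation is contained in $P$ and has the required properties.
\end{proof}

\begin{proposition}\label{trunc}
For every $s\in(0,\pi/2)$ there is $\eta\in(0,s)$ such that $K,L\in\cH$, $r(K)\leq s+\eta$ and $\rho(K,L)<\theta$ imply $\rho(K,L_{s-\eta})<\theta$.
\end{proposition}
\begin{proof}
Choose $\eta<\min\{s,\theta/4\}$ with $\cos(s+\eta)\geq\cos(\theta/2)\cos(s-\eta)$. Only $\ex(K,L_{s-\eta})$ needs to be estimated. Let $z\in K\cap\Sp$ and $t=f_L(z)$, and write $\pi_L(z)=w\cos t$ with $w\in L\cap\Sp$. Since $z-\pi_L(z)\in L^*$ and $e\in L$,
\[
w\T e\cos t\geq z\T e\geq\cos(s+\eta).
\]
If $t\geq\theta/2$, then $w\in L_{s-\eta}$, so $f_{L_{s-\eta}}(z)=t<\theta$. Otherwise $w\in L_{s+\eta}$ gives $f_{L_{s-\eta}}(z)\leq t+2\eta<\theta$.
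\end{proof}

We use the following form of the fundamental theorem of projective geometry \cite[Theorem 2.17]{AFM12}. Let $D\subseteq\R^n$, $n\geq2$, be convex with nonempty interior. Then every injective map $D\to\R^n$ that takes segments to segments has the form $x\mapsto(Ax+b)/(c\T x+d)$. The passage from an order isomorphism to a point map in Step 1 below is standard in that literature.

\begin{theorem}\label{rigid}
Let $\delta\leq1/\sqrt2$, and let $\cX,\cY\subseteq\cK$ be families that contain all polyhedra in $\cK$. For every $\delta$-preserving bijection $\Phi\colon\cX\to\cY$ there is an orthogonal matrix $U$ such that either $\Phi C=UC$ for all $C\in\cX$, or $\Phi C=UC^\circ$ for all $C\in\cX$.
\end{theorem}
\begin{proof}
We identify $\cK$ with $\cH$. The hypotheses are unaffected if $\Phi$ is inverted, or composed with polarity or an orthogonal map. By Proposition \ref{ends}, $\Phi$ permutes $E$ and $H$, so we may assume $\Phi E=E$. Then $\Phi$ and $\Phi^{-1}$ preserve the property $r(K)\leq\theta$.

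\emph{Step 1: cones of radius at most $\theta$.} For such cones, $K\subseteq K'$ holds if and only if every neighbour of $K$ in the family is a neighbour of $K'$. Indeed, $\ex(K,L)\leq\theta$ holds for all $L\in\cH$, so $L\sim K$ means $\ex(L,K)\leq\theta$. This gives one implication. For the other, let $z\in K\setminus K'$ be a unit vector. Write $z=y(t)$ for a flag of $K'$, where $0<t\leq\theta$, and put $x=y(t+\theta)$. Since $2\theta\leq\pi/2$, we have $x\in H$ and $f_{K'}(x)=t+\theta$. By Proposition \ref{hat} applied to $\cone\{x\}$, the cone $\cone\{e,x\}$ is a neighbour of $K$. It is not a neighbour of $K'$.

Thus $\Phi$ is an order isomorphism between the members of $\cX$ and of $\cY$ contained in the ball $D=(\tan\theta)B\subseteq\R^n$. The segments $[0,x]$ are the members whose subsets in the family are totally ordered. Hence $\Phi[0,x]=[0,\psi(x)]$ for a bijection $\psi$ of $D$ fixing $0$, and $\Phi C=\psi(C)$ for $C\subseteq D$. The map $\psi$ preserves in both directions the order $x\preceq x'$ defined by $x\in[0,x']$. It maps $\conv\{0,x,x'\}$, the smallest member containing $x$ and $x'$, onto $\conv\{0,\psi(x),\psi(x')\}$.

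These data determine the segment $[x,x']$. For comparable points it is the order interval between them. For incomparable points it is the set of maximal points of $\conv\{0,x,x'\}$ if that set is infinite, and it is $\conv\{0,x,x'\}$ otherwise. So $\psi$ takes segments to segments, and $\psi(x)=Ax/(1+c\T x)$. The boundary of $D$ consists of the maximal points and is preserved. Comparing $x$ with $-x$ on it shows that $c=0$ and that $A$ is orthogonal. We may therefore assume that $\Phi$ and $\Phi^{-1}$ fix all members of radius at most $\theta$. It remains to show that $\Phi$ is the identity.

\emph{Step 2: $\Phi$ preserves the radius.} Suppose that $\Phi$ and $\Phi^{-1}$ preserve all radii below $j\theta$, and let $\theta<r(K)<(j+1)\theta$. For small $\varepsilon>0$, an inner approximation of $K_{r(K)-\theta+\varepsilon}$ gives a polyhedral neighbour $P$ of $K$ with $r(P)\leq r(K)-\theta+\varepsilon<j\theta$. Then $r(\Phi K)\leq r(\Phi P)+\theta\leq r(K)+\varepsilon$. Hence $r(\Phi K)\leq r(K)$. The same argument for $\Phi^{-1}$ gives equality, and induction on $j$ proves the claim.

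\emph{Step 3: if $P$ is polyhedral with tip $x$, then $\Phi P$ has tip $x$.} This is clear for $r(P)\leq\theta$, and we use induction on $\lceil r(P)/\theta\rceil$. Let $P_1$ be the neighbour from Proposition \ref{tip}, so that $\Phi P_1$ has tip $x_1$. Let $x'$ be a unit vector of $\Phi P$ with $\angle(x',e)=r(\Phi P)=r(P)$. It is within $\theta$ of a unit vector $w\in\Phi P_1$, and $\angle(w,e)\leq r(P)-\theta$. Equality holds in the triangle inequality. So $w=x_1$, and $x_1$ lies on the arc from $e$ to $x'$. As $x_1\neq e$, this gives $x'=x$.

\emph{Step 4: conclusion.} Suppose that $\Phi$ is not the identity, and let
\[
s=\inf\{r(K)\mid K\in\cX,\ \Phi K\neq K\}\in[\theta,\pi/2].
\]
By Step 2, $\Phi^{-1}$ gives the same number. If $s=\pi/2$, take $K\neq\Phi K$. Proposition \ref{sep} and density give a polyhedral cone of radius less than $\pi/2$ that is a neighbour of exactly one of $K$ and $\Phi K$. This cone is fixed by $\Phi$, a contradiction.

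If $s<\pi/2$, take $\eta$ from Proposition \ref{trunc}, and $K$ with $K\neq\Phi K$ and $r(K)\leq s+\eta$. By Proposition \ref{sep}, after replacing $(\Phi,K)$ by $(\Phi^{-1},\Phi K)$ if necessary, there is $L\in\cH$ with $\rho(L,K)<\theta<\rho(L,\Phi K)$. Proposition \ref{trunc} yields a polyhedral neighbour $P_0\in\cH$ of $K$ with $P_0\subseteq L_{s-\eta}$. It is fixed by $\Phi$, so $\ex(\Phi K,L)\leq\ex(\Phi K,P_0)\leq\theta$.

Consequently $\ex(L,\Phi K)>\theta$. Choose a unit vector $x\in L$ with $f_{\Phi K}(x)>\theta$ and $x\T e>0$. The cone $P=P_0+\cone\{x\}$ lies between $P_0$ and $L$, so $P\sim K$. If $\angle(x,e)<s$, then $P$ is fixed. Otherwise $x$ is its tip. In both cases $x\in\Phi P$, which contradicts $\Phi P\sim\Phi K$.
\end{proof}

We can now state the converse to \cite[Theorem 3.9]{DL23}. For $C\in\cK$ let $\cA_\delta(C)$ be the set of homogeneous $\delta$-approximations of $C$ that contain the origin.

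\begin{theorem}\label{main}
For $n\geq2$ and $\delta\in(0,1)$ the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\delta\leq1/\sqrt2$,
\item every $C\in\cK$ is determined within $\cK$ by $\cA_\delta(C)$,
\item the bijections $\Phi$ of $\cK$ with $\Phi(\cA_\delta(C))=\cA_\delta(\Phi C)$ for all $C\in\cK$ are precisely the maps $C\mapsto UC$ and $C\mapsto UC^\circ$ with $U$ orthogonal.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Then (ii) follows from Proposition \ref{sep} and the density of polyhedra. The maps listed in (iii) have the stated property by \cite[Theorem 3.9]{DL23}. Conversely, let $\Phi$ have this property. Then $\Phi^{-1}$ has it too. Every polyhedron $P\in\cK$ belongs to $\cA_\delta(P)$, so $\Phi$ restricts to a $\delta$-preserving bijection of the polyhedra in $\cK$. By Theorem \ref{rigid} it agrees on them with one of the listed maps $g$. Hence $\cA_\delta(\Phi C)=g(\cA_\delta(C))=\cA_\delta(gC)$, and (ii) gives $\Phi=g$.

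Now let $\theta>\pi/4$. If $\cot\theta\leq t\leq\tan\theta$, then $K=\homog(tB)$ satisfies $\ex(K,E)\leq\theta$ and $\ex(H,K)\leq\theta$. It is therefore a neighbour of every member of $\cH$. So (ii) fails, and exchanging two such balls violates (iii).
\end{proof}

\begin{remark}
Equality in (iii) cannot be weakened to $\Phi(\cA_\delta(C))\subseteq\cA_\delta(\Phi C)$. For a strictly increasing sequence $(t_j)_{j\in\mathbb Z}$ in $(0,\tan\theta)$, the bijection that maps $t_jB$ to $t_{j+1}B$ and fixes all other sets satisfies this inclusion.
\end{remark}

One might expect that, for small $\delta$, every closed convex set is determined by its homogeneous $\delta$-approximations. This is false if the sets need not contain the origin.

\begin{theorem}\label{twins}
For every $n\geq2$ and $\delta\in(0,1)$ there are an ellipsoid $C\subseteq\R^n$ and a convex body $C'\subsetneq C$, obtained from $C$ by cutting off a cap, such that
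\[
\homog D\sim\homog C\iff\homog D\sim\homog C'
\]
for all nonempty closed convex sets $D\subseteq\R^n$. In particular, exchanging $C$ and $C'$ preserves homogeneous $\delta$-approximations.
\end{theorem}
\begin{proof}
We pass to polar cones. Those of the homogenizations belong to the compact family $\cR=\{L\in\cC\mid-e\in L\}$. Call a flag $(y,v)$ of $K\in\cR$ \emph{hidden} if no neighbour $L\in\cR$ of $K$ satisfies $y(\theta)\in L$ or $y(\pi/2-\theta)\in L^*$. By compactness of $\cR$, this property persists under small changes of the cone and its flag.

Choose orthonormal $w,v_0\in e^\perp$, and put $y_0=(w+e)/\sqrt2$ and $K^0=\cone\{-e,y_0\}$. We claim that the flag $(y_0,v_0)$ of $K^0$ is hidden. Let $L\in\cR$ be a neighbour of $K^0$. If $y_0(\pm\theta)\in L$, then adding a multiple of $-e$ gives
\[
\frac{\cos\theta}{\sqrt2}\,w\pm v_0\sin\theta\in L.
\]
This is impossible, as this vector makes the angle $\arctan(\sqrt2\tan\theta)>\theta$ with $K^0$. If $u=y_0(\pi/2-\theta)\in L^*$, then $L$ lies in the halfspace $u\T z\leq0$. The only point of this halfspace within distance $\sin\theta$ of $y_0$ is $y_0(-\theta)\cos\theta$. So $y_0(-\theta)\in L$, which we have just excluded.

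A base of $K^0$ is a segment. Enclosing it in a thin ellipsoid gives an elliptic cone $K$ that is close to $K^0$ and has $-e$ in its interior. If $K$ is close enough, its flag $(y,v)$ through $y_0(\pi/4)$ is hidden. Put $K^\varepsilon=K+\cone\{y(\varepsilon)\}$ for $\varepsilon>0$. Then $K^\varepsilon\to K$ as $\varepsilon\to0$, by \eqref{add}. We show that $K$ and $K^\varepsilon$ have the same neighbours in $\cR$ for small $\varepsilon$.

Suppose not. Along a sequence $\varepsilon\to0$ there are cones $L^\varepsilon\to L$ in $\cR$, each a neighbour of exactly one of $K$ and $K^\varepsilon$. Then $L\sim K$. Since $K\subseteq K^\varepsilon$, Equation \eqref{dual} gives unit vectors $x_\varepsilon$ for which, along a subsequence, one of the following holds:
\begin{align*}
x_\varepsilon&\in L^\varepsilon, & f_{K^\varepsilon}(x_\varepsilon)&\leq\theta<f_K(x_\varepsilon),\\
x_\varepsilon&\in(L^\varepsilon)^*, & f_{K^\varepsilon}(x_\varepsilon)&<\pi/2-\theta\leq f_K(x_\varepsilon).
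\end{align*}
Thus $f_K(x_\varepsilon)$ tends to $\theta$ or to $\pi/2-\theta$, respectively. We may assume that the flags $(y_\varepsilon,v_\varepsilon)$ of $K$ through $x_\varepsilon$ converge to a flag $(y',v')$. They are not flags of $K^\varepsilon$, because $f_{K^\varepsilon}(x_\varepsilon)<f_K(x_\varepsilon)$. Hence $v_\varepsilon\T y(\varepsilon)>0$, and in the limit $(y,v')$ is a flag of $K$. For an elliptic cone either member of a flag determines the other, so $(y',v')=(y,v)$. Therefore $y(\theta)\in L$ or $y(\pi/2-\theta)\in L^*$, a contradiction.

Finally, $K^*$ is the homogenization of an ellipsoid $C$, and $(K^\varepsilon)^*$ arises from $K^*$ by one further linear inequality. For small $\varepsilon$ this defines $C'$.
\end{proof}

\section{Transformations of convex cones}\label{sec4}

We turn to the family $\cC$ of all cones in $\R^m$ that are not subspaces. Here all rotations are available, and no restriction on $\delta$ arises. On the other hand, $\cC$ has no distinguished member such as $E$. We recover the topology first and then recognize the rays by a local property.

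\begin{proposition}\label{away}
Let $K\in\cC$ and $z\in\Sp\setminus K$. There are a flag of $K$ and $\tau\in[0,\theta)$ such that $f_{R_{-\tau}K}(z)=f_K(R_\tau z)>\theta$.
\end{proposition}
\begin{proof}
If $f_K(z)>\theta$, take $\tau=0$ and any flag. Otherwise take the flag through $z$, and $\tau$ slightly larger than $\theta-f_K(z)$.
\end{proof}

Write $N(L)$ for the set of neighbours of $L$. For a flag $(y,v)$ put
\begin{align*}
\cO(y,v)&=\{K\in\cC\mid f_K(y(\theta))\leq\theta\},\\
\cI(y,v)&=\{K\in\cC\mid f_K(y(\pi/2-\theta))\geq\pi/2-\theta\}.
\end{align*}
By \eqref{dual}, $K\in\cI(y,v)$ if and only if $K^*\in\cO(v,y)$. If $\ex(L,M)=\theta$, then $L$ contains $y(\theta)$ for some flag of $M$, and so $N(L)\subseteq\cO(y,v)$. Together with the polar statement this shows that, if $\rho(L,M)=\theta$, then
\begin{equation}\label{active}
N(L)\subseteq\cO(y,v)\quad\text{or}\quad N(L)\subseteq\cI(y,v)\quad\text{for some flag $(y,v)$ of $M$.}
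\end{equation}

\begin{proposition}\label{homeo}
Every $\delta$-preserving bijection of $\cC$ is a homeomorphism and preserves the relation $\rho(K,L)=\theta$ in both directions.
\end{proposition}
\begin{proof}
For $M\neq K$ there is $L$ with $\rho(L,M)<\theta<\rho(L,K)$. This follows from Proposition \ref{away} if $K\not\subseteq M$, and by passing to polars otherwise.

The bijection preserves the topology generated by the complements of the sets $N(L)$. This topology is coarser than the compact metric topology, so the two coincide once the former is shown to be Hausdorff. Let $K\neq K'$. Each $M\in\cC$ differs from one of them, and hence is interior to a set $N(L)$ that misses $K$ or $K'$. Finitely many of these sets cover $\cC$. The complement of the union of those missing $K$, and the complement of the union of those missing $K'$, are disjoint open sets containing $K$ and $K'$.

If $\rho(L,M)=\theta$, then \eqref{active} shows that one of $R_{\pm\varepsilon}M$ is outside $N(L)$ for small $\varepsilon>0$. So $\rho(L,M)=\theta$ holds precisely when $M$ is a boundary point of $N(L)$.
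\end{proof}

We say that a relation between subsets of $\cC$ holds \emph{near $M$} if it holds within some neighbourhood of $M$. The next result is a local converse to \eqref{active}.

\begin{proposition}\label{spike}
Let $(y,v)$ be a flag of $M\in\cC$ with $-y\notin M$. Then there is a cone $L$ with $\rho(L,M)=\theta$ and $N(L)=\cO(y,v)$ near $M$.
\end{proposition}
\begin{proof}
Put $R=R_\theta$ and $F_K(w)=d(Rw,K)/\|w\|$. For $(K,w)$ close to $(M,y)$, the gradient of $F_K$ at $w$ exists and is jointly continuous. At $(M,y)$ it equals $R^{-1}v-y\sin\theta=v\cos\theta$. This has the following consequence.
\begin{itemize}
\item[$(*)$] Let $G$ be a finite set of vectors with $v\T g<0$ for $g\in G$. There is a ball around $y$ on which, for all $K$ close to $M$, the function $F_K$ strictly decreases along every nonzero direction in $\cone G$.
\end{itemize}

We first enlarge $M$ slightly. Let $\alpha$ be as in Proposition \ref{rot}, fix $\beta\in(\alpha,\pi)$ and put $q=y(-\beta)$, so that $v\T q<0$. If $w=z+\lambda q$ with $z\in M$ and $\lambda\geq0$, then $\lambda\leq|v\T w|/|v\T q|$. Hence $z$ is close to $y$ whenever $w$ is. By $(*)$ and Proposition \ref{rot}, there is an open neighbourhood $W$ of $y$ such that $F_M(w)<\sin\theta$ for all unit vectors $w\neq y$ in $(M+\cone\{q\})\cap W$. The same inequality holds on the compact set $(M\cap\Sp)\setminus W$.

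For $0<\eta<\min\{\theta,\beta-\alpha\}$ let $p=y(-\alpha-\eta)$ and $M^+=M+\cone\{p\}$. Then $M^+\subseteq M+\cone\{q\}$, and $M^+\to M$ as $\eta\to0$ by \eqref{add}. We can therefore fix $\eta$ so small that
\begin{equation}\label{strict}
F_M(w)<\sin\theta\quad\text{for all } w\in(M^+\cap\Sp)\setminus\{y\}.
\end{equation}
Moreover $\ex(M,RM^+)<\theta$. For unit vectors of $M$ other than $y(-\alpha)$ this follows from Proposition \ref{rot}, and $\angle(y(-\alpha),Rp)=\theta-\eta$.

Now take a fine finite net of $M^+\cap\Sp$ and add a small positive multiple of $p$ to each of its points. This gives a finite set $G\subseteq M^+$ with $v\T g<0$ for $g\in G$, such that $Q=\cone(\{y\}\cup G)$ and $L=RQ$ still satisfy $\ex(M,L)<\theta$.

A unit vector $w\in Q$ close to $y$ has the form $\mu y+g$, where $g\in\cone G$ is small and $\mu$ is close to $1$. So $(*)$ gives $F_K(w)\leq F_K(y)$ for all $w\in Q\cap\Sp$ in a fixed open neighbourhood of $y$ and all $K$ close to $M$. On the rest of $Q\cap\Sp$ the same inequality follows from \eqref{strict}, $F_M(y)=\sin\theta$ and compactness. Thus $\ex(L,K)=f_K(y(\theta))$ and $\ex(K,L)<\theta$ for all $K$ close to $M$.
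\end{proof}

\begin{definition}
A cone $L$ with $\rho(L,M)=\theta$ is \emph{maximal at $M$} if $\rho(L',M)=\theta$ and $N(L)\subseteq N(L')$ near $M$ imply $N(L)=N(L')$ near $M$. The cone $M$ \emph{splits} if there are $L_1,L_2$, both maximal at $M$, such that near $M$ the sets $N(L_1)$ and $N(L_2)$ either cover $\cC$ or have disjoint interiors.
\end{definition}

By Proposition \ref{homeo}, both notions are invariant under $\delta$-preserving bijections.

\begin{proposition}\label{rays}
A $\delta$-preserving bijection of $\cC$ maps the set of rays either onto itself or onto the set of halfspaces.
\end{proposition}
\begin{proof}
\emph{The cone $L$ of Proposition \ref{spike} is maximal at $M$.} By \eqref{active} it suffices to consider a flag $(y',v')$ of $M$ for which $\cO(y,v)$ is contained, near $M$, in $\cO(y',v')$ or in $\cI(y',v')$. We show that this larger set is $\cO(y,v)$. For a skew-symmetric matrix $\Omega$ and $0<t<\pi/2$,
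\[
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}f_{\exp(\varepsilon\Omega)M}(y(t))=-v\T\Omega y.
\]
So the linear functional $\Omega\mapsto(v')\T\Omega y'$ does not change sign on the open halfspace $v\T\Omega y>0$. The two functionals are therefore proportional, and the two flags span the same plane.

In the case of $\cO(y',v')$ the factor is positive, so $y'=y(s)$ and $v'=y(s+\pi/2)$ for some $s$. Now $v\T y'\leq0$ and $y\T v'\leq0$ give $\sin s=0$. Since $-y\notin M$, the flags coincide. The case of $\cI(y',v')$ cannot occur. Indeed, $y'$ lies on the arc of Proposition \ref{rot}, so $-y'\notin M$. By \eqref{add} the cones $M+\cone\{y'(\varepsilon)\}$ tend to $M$ as $\varepsilon\downarrow0$. They belong to $\cO(y,v)$ but not to $\cI(y',v')$.

\emph{If $M$ has a flag with $-y\notin M$ and $-v\notin M^*$, then $M$ splits.} By the above and its polar version, there are maximal cones $L_1,L_2$ with $N(L_1)=\cO(y,v)$ and $N(L_2)=\cI(y,v)$ near $M$. Note that
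\[
|f_K(y(\pi/2-\theta))-f_K(y(\theta))|\leq|\pi/2-2\theta|.
\]
If $\theta\geq\pi/4$, then $K\notin\cO(y,v)$ implies $K\in\cI(y,v)$. If $\theta\leq\pi/4$, then $f_K(y(\theta))<\theta$ implies $K\notin\cI(y,v)$. This strict inequality holds on the interior of $N(L_1)$, because $y(\theta)\in L_1$.

\emph{A ray $M=\cone\{y\}$ does not split.} Here $\rho(L,M)=\ex(L,M)$, so the first alternative of \eqref{active} always holds. By Proposition \ref{spike}, maximal cones $L_1,L_2$ satisfy $N(L_i)=\cO(y,v_i)$ near $M$ for suitable $v_1,v_2$. Narrow circular cones around $y$ are interior to both sets. Since $m\geq3$, there is a unit vector $w\perp y$ with $w\T v_1\leq0$ and $w\T v_2\leq0$. The rays $\cone\{y+\varepsilon w\}$, $\varepsilon>0$, belong to neither set.

\emph{Conclusion.} Write $M\in\cC$ as $V+M_0$, where $V$ is its lineality space and $M_0\subseteq V^\perp$ is pointed and nonzero. If $\dim M_0\geq2$, then a flag of $M_0$ within its linear hull satisfies $-y\notin M$ and $-v\notin M^*$. Hence every cone that does not split belongs to one of the families
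\[
\cF_k=\{V+\cone\{y\}\mid \dim V=k,\ y\in V^\perp\cap\Sp\},\qquad 0\leq k\leq m-1.
\]
These are disjoint orbits of the rotation group, so each is a compact connected manifold. The dimension of $\cF_k$ is $m-1+k(m-1-k)$. The set of cones that do not split is invariant under rotations. Its connected components are therefore some of the $\cF_k$, among them the set $\cF_0$ of rays. A homeomorphism preserving this set maps $\cF_0$ onto a component of dimension $m-1$, that is, onto $\cF_0$ or $\cF_{m-1}$.
\end{proof}

To pass from rays to larger cones we use the \emph{circumradius}
\[
c(K)=\min_{p\in\Sp}\rho(K,\cone\{p\}).
\]
It is continuous and monotone under inclusion, and $c(K)<\pi/2$ if and only if $K$ is pointed. In that case the minimum is attained at some $p\in K$, because $z\T\pi_K(p)\geq z\T p$ for $z\in K$ and $\|\pi_K(p)\|\leq1$.

\begin{proposition}\label{grow}
For every $s\in(0,\pi/2)$ there is $\eta>0$ with the following property. If $K,K'\in\cC$ satisfy $c(K)\leq s+\eta$ and $K'\not\subseteq K$, then some $L\in\cC$ with $c(L)<s$ is a neighbour of $K$ but not of $K'$.
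\end{proposition}
\begin{proof}
Fix $s_1\in(s,\pi/2)$. There are $\gamma\in(0,s/4)$ and $\lambda_0>0$ with this property: if $p,y,z\in\Sp$ satisfy $s/2\leq\angle(p,y)\leq s_1$ and $\angle(y,z)\leq\gamma$, then moving $p$ towards $y$ by an angle $\lambda\leq\lambda_0$ decreases $\angle(p,z)$ by at least $\lambda/2$. This follows by compactness, as the rate of decrease is $1$ for $z=y$.

By Proposition \ref{rot} and compactness, there is also $\kappa>0$ such that
\begin{equation}\label{slack}
f_K(R_\tau z)\leq\theta-\kappa
\end{equation}
whenever $c(K)\leq s_1$, $(y,v)$ is a flag of $K$, $\tau\in[0,\theta]$, $z\in K\cap\Sp$ and $\angle(z,y)\geq\gamma$. Put $\lambda=\min\{\lambda_0,\kappa/2,s/4,s_1-s\}$ and $\eta=\lambda/4$.

Given $K$ and $K'$, Proposition \ref{away} provides a flag $(y,v)$ of $K$ and $\tau\in[0,\theta)$ with $\ex(K',R_{-\tau}K)>\theta$. Let $p\in K\cap\Sp$ attain $c(K)$. Put $p'=p$ if $\angle(p,y)<s/2$, and otherwise obtain $p'$ by moving $p$ towards $y$ by $\lambda$. In both cases $p'\in K$, and the cone
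\[
Q=\{z\in K\mid z\T p'\geq\|z\|\cos(s-\eta)\}
\]
contains all $z\in K\cap\Sp$ with $\angle(z,y)\leq\gamma$. All of $K$ is within the angle $s+\eta+\lambda$ of $p'$, so $\ex(K,Q)\leq2\eta+\lambda<\kappa$.

Let $L=R_{-\tau}Q$. Then $c(L)<s$, $\ex(L,K)\leq\tau$ and $\ex(K',L)>\theta$. It remains to bound $f_L(z)=f_Q(R_\tau z)$ for $z\in K\cap\Sp$. If $\angle(z,y)\leq\gamma$, it is at most $\tau$. Otherwise it is at most $f_K(R_\tau z)+\ex(K,Q)<\theta$ by \eqref{slack}.
\end{proof}

We use the following result on spheres \cite[Theorem 2.1]{Geh20}, which extends earlier work of Everling. For $m\geq3$ and $0<\theta<\pi/2$, a bijection of $\Sp$ that preserves the angle $\theta$ in both directions is the restriction of an orthogonal map.

\begin{theorem}\label{cones}
Let $m\geq3$ and $\delta\in(0,1)$. A bijection $\Phi$ of $\cC$ satisfies
\[
d_{\mathsf{tH}}(K,L)\leq\delta\iff d_{\mathsf{tH}}(\Phi K,\Phi L)\leq\delta\qquad(K,L\in\cC)
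\]
if and only if there is an orthogonal matrix $U$ such that either $\Phi K=UK$ for all $K$, or $\Phi K=UK^*$ for all $K$.
\end{theorem}
\begin{proof}
The listed maps are isometries by \eqref{dual}. Conversely, let $\Phi$ be $\delta$-preserving. By Proposition \ref{rays} we may assume, after composing with polarity, that $\Phi$ permutes the rays. By Proposition \ref{homeo} and the result just quoted, we may further assume that it fixes every ray.

We claim that $b\in\Phi L$ whenever $L=\cone\{a,b\}$ with $a,b\in\Sp$ and $\angle(a,b)\leq\theta$. This is clear for $a=b$. Otherwise choose $p\in\Sp$ with $\angle(p,b)=\theta$ such that $a$ lies on the arc from $p$ to $b$. Then $L$ has distance $\theta$ from $\cone\{p\}$, and so does $\Phi L$. Hence some unit vector $b'\in\Phi L$ satisfies $\angle(p,b')=\theta$. If $b'\neq b$, then for small $\varepsilon>0$ the vector $p+\varepsilon(b-b')$ makes angles less than $\theta$ with $a$ and $b$, and an angle greater than $\theta$ with $b'$. Its ray is a neighbour of $L$ but not of $\Phi L$, a contradiction. This proves the claim.

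Next let $c(K)\leq\theta/2$, and suppose that $K\not\subseteq\Phi K$. Proposition \ref{away}, applied to $\Phi K$, gives $x\in\Sp$ with $f_K(x)<\theta<f_{\Phi K}(x)$. Let $a$ be the unit vector of $K$ nearest to $x$. All of $K$ is within the angle $\theta$ of $a$, so $L=\cone\{a,x\}$ is a neighbour of $K$. But $x\in\Phi L$, contrary to $\Phi L\sim\Phi K$. Thus $K\subseteq\Phi K$. Since $\Phi$ is uniformly continuous and fixes the rays, $c(\Phi K)\leq\theta/2$ holds when $c(K)$ is small enough. The same argument for $\Phi^{-1}$ then gives $\Phi K=K$.

Suppose now that $\Phi$ is not the identity, and let $s=\inf\{c(K)\mid\Phi K\neq K\}$. We have just seen that $s>0$. Pointed cones are dense in $\cC$: for $K\in\cC$ some $u\in K^*$ does not vanish on $K$, and $\{z\in K\mid-u\T z\geq\varepsilon\|z\|\}$ tends to $K$ as $\varepsilon\downarrow0$. By continuity of $\Phi$, it follows that $s<\pi/2$.

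Take $\eta$ from Proposition \ref{grow}, and $K\neq\Phi K$ with $c(K)\leq s+\eta$. The cones $K$ and $\Phi K$ have the same neighbours of circumradius less than $s$, so Proposition \ref{grow} gives $\Phi K\subseteq K$. Then $c(\Phi K)\leq s+\eta$, and a second application gives $K\subseteq\Phi K$. This contradiction completes the proof.
\end{proof}

\begin{remark}
Subspaces have to be excluded from Theorem \ref{cones}. By Proposition \ref{subspace} they can be rotated independently of all other cones. Note also that a distance preserving map of a compact metric space into itself is surjective. Theorems \ref{rigid} and \ref{cones} therefore describe all isometric self-maps of $\cK$ and of $\cC$. They form the groups $O(n)\times\mathbb Z_2$ and $O(m)\times\mathbb Z_2$.
\end{remark}

\section{Conclusions}

Up to orthogonal maps, polarity is the only nontrivial bijection of the closed convex sets containing the origin that preserves homogeneous $\delta$-approximations in both directions. A single tolerance is enough to force this precisely when $\delta\leq1/\sqrt2$. For cones that are not subspaces every tolerance in $(0,1)$ is enough. For arbitrary closed convex sets none is, since the approximations no longer determine the set. It would be interesting to characterize the convex sets that are determined by their homogeneous $\delta$-approximations among all closed convex sets.

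\begin{thebibliography}{CHLZ26}

\bibitem[ACF25]{ACF25} S.~Artstein-Avidan, A.~Chor and D.~Florentin. Isometries of the class of ball-bodies. arXiv:2503.02599, 2025.

\bibitem[AFM12]{AFM12} S.~Artstein-Avidan, D.~Florentin and V.~Milman. Order isomorphisms on convex functions in windows. In: \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2050, Springer, 2012. arXiv:1510.03632.

\bibitem[BQ53]{BQ53} F.~S.~Beckman and D.~A.~Quarles. On isometries of Euclidean spaces. \emph{Proc. Amer. Math. Soc.} 4 (1953), 810--815.

\bibitem[BS08]{BS08} K.~J.~Böröczky and R.~Schneider. A characterization of the duality mapping for convex bodies. \emph{Geom. Funct. Anal.} 18 (2008), 657--667.

\bibitem[CHLZ26]{CHLZ26} L.~Cheng, W.~He, C.~Liu and Z.~Zheng. Surjective Hausdorff isometries of hyperspaces of bounded closed convex sets. arXiv:2609.18252, 2026.

\bibitem[DL23]{DL23} D.~Dörfler and A.~Löhne. Polyhedral approximation of spectrahedral shadows via homogenization. arXiv:2305.16909, 2023.

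\bibitem[Geh20]{Geh20} Gy.~P.~Gehér. Symmetries of projective spaces and spheres. \emph{Int. Math. Res. Not.} (2020). arXiv:1606.03584.

\bibitem[GL80]{GL80} P.~M.~Gruber and G.~Lettl. Isometries of the space of convex bodies in Euclidean space. \emph{Bull. London Math. Soc.} 12 (1980), 455--462.

\bibitem[GS16]{GS16} Gy.~P.~Gehér and P.~Šemrl. Isometries of Grassmann spaces. \emph{J. Funct. Anal.} 270 (2016), 1585--1601.

\bibitem[GT82]{GT82} P.~M.~Gruber and R.~Tichy. Isometries of spaces of compact or compact convex subsets of metric manifolds. \emph{Monatsh. Math.} 93 (1982), 117--126.

\bibitem[HN15]{HN15} H.~Han and T.~Nishimura. The spherical dual transform is an isometry for spherical Wulff shapes. arXiv:1504.02845, 2015.

\bibitem[RW98]{RW98} R.~T.~Rockafellar and R.~J.-B.~Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem[Sch75]{Sch75} R.~Schneider. Isometrien des Raumes der konvexen Körper. \emph{Colloq. Math.} 33 (1975), 219--224.

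\bibitem[Sch08]{Sch08} R.~Schneider. The endomorphisms of the lattice of closed convex cones. \emph{Beiträge Algebra Geom.} 49 (2008), 541--547.

\bibitem[Slo11]{Slo11} B.~A.~Slomka. On duality and endomorphisms of lattices of closed convex sets. \emph{Adv. Geom.} 11 (2011), 225--239.

\bibitem[WW67]{WW67} D.~W.~Walkup and R.~J.-B.~Wets. Continuity of some convex-cone-valued mappings. \emph{Proc. Amer. Math. Soc.} 18 (1967), 229--235.

\end{thebibliography}

\end{document}
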